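# Greedy Gaussian splitting competes with every Gaussian mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

To propagate a Gaussian input through a trained neural network, Split&Merge methods split it, one direction at a time, into components on which the network is nearly affine. This gives a Wasserstein bound on the output error. We ask how much is lost by building the mixture in this way, compared with the best Gaussian mixture for the network at hand. We show that the loss is at most quasi-polynomial if each component is split along the top eigenvector of its gradient covariance. If any mixture of $M$ Gaussians has error bound $\varepsilon$, this rule reaches $O(\varepsilon\ln(1/\varepsilon))$ after $\varepsilon^{-4}(1+\ln M)^2$ levels of splits, for every Lipschitz network and in every input dimension. Against mixtures that are themselves built by splitting, the required depth is linear in theirs. The usual rule, which follows the largest variance, admits no such guarantee.

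## 1. Introduction

When the input of a trained network is measured with noise, its prediction is a random variable whose whole distribution is of interest. A classical way to estimate it (Sorenson & Alspach, 1971) is to approximate the input by a Gaussian mixture on whose components the network is almost affine. Each component then has an almost Gaussian image.

Monchot et al. (2023) control this procedure with a Wasserstein bound, which adds the error made by splitting the input to the error made by linearizing the network. They split every component along its direction of largest variance and study the bound as the number of splits tends to infinity. Their analysis leaves aside the size of the resulting mixture.

That size could be excessive for two reasons. The directions could be badly chosen. Recursive splitting could also be wasteful in itself, because a general mixture has unrelated means and covariances and need not come from any tree of splits. We therefore ask:

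*Is there a splitting rule that, for every network, needs not many more components than the best Gaussian mixture of any kind?*

Section 3 gives a positive answer, with a quasi-polynomial overhead in size and a logarithmic loss in accuracy. The rule uses only Jacobians of the network. Section 4 shows that the choice of direction matters: on a ReLU network with $d$ inputs, the largest-variance rule needs $e^{\Omega(d)}$ components where this rule needs $e^{\operatorname{polylog}d}$. All proofs are in Appendix A.

## 2. Related Work: Choosing where to split

**Splitting directions for Gaussian mixtures.** DeMars et al. (2013) and Monchot et al. (2023) follow the largest variance. Directions of strong non-linearity were proposed by Faubel & Klakow (2010) and Tuggle & Zanetti (2018). Kulik & LeGrand (2024) introduce further heuristics and compare them numerically. Our rule belongs to this second family: it uses a centered version of the active subspace matrix of Constantine et al. (2014), recomputed on each component. Our contribution is the guarantee. Existing theory gives error bounds for particular constructions (Monchot et al., 2023; Adams et al., 2024) and optimal rates for univariate location mixtures (Ma et al., 2024). We know of no earlier result comparing a splitting rule with the best mixture for a given map.

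**Greedy decision trees.** For Boolean functions, Blanc et al. (2020a) show that splitting on the most influential variable is quasi-polynomially competitive with the best decision tree. Blanc et al. (2020b) give an agnostic guarantee. Both rely on the inequality of O'Donnell et al. (2005), and we borrow their potential argument. Cattaneo et al. (2022) compare greedy oblique regression trees with ridge expansions.

Our Lemma A.2 adapts the revealment argument of Schramm & Steif (2010). See Köhler-Schindler & Steif (2024) for the local sets that can replace trees in arguments of this kind. The square in our main result parallels the quadratic simulation of certificates and partitions by decision trees (Blum & Impagliazzo, 1987; Harsha et al., 2016). Those simulations concern subcubes in fixed coordinates. Here the components overlap, have arbitrary orientations, and reproduce the input only in Wasserstein distance. Lemma A.3 is the main new step.

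## 3. Proposed Method

We first fix the error bound and the class of splitting trees, then state the rule and its guarantees.

### 3.1. Framework

Write $\gamma_q$ for the standard normal law on $\mathbb R^q$, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Call a Lipschitz map *$L$-regular* if its Jacobian has Frobenius norm at most $L$ almost everywhere. A network $f:\mathbb R^d\to\mathbb R^{d'}$ with Lipschitz constant $L_{2,2}$ is $L$-regular with $L=\sqrt{d'}L_{2,2}$.

The input is $X\sim P_X=\mathcal N(\mu_X,\Sigma_X)$, possibly degenerate. By translation and rescaling we assume
$$\mu_X=0,\qquad \|\Sigma_X\|=1,\qquad L=1.$$
Errors are thus measured in units of $L\|\Sigma_X\|^{1/2}$.

Let $Q=\sum_{j=1}^M w_j\nu_j$ be a Gaussian mixture with arbitrary, possibly singular, covariances. Let $\ell_j$ be the least-squares affine approximation of $f$ under $\nu_j$. Define
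$$R(Q)^2=\sum_j w_j\,\mathbb E_{\nu_j}|f-\ell_j|^2,\qquad B(Q)=W_2(P_X,Q)+R(Q).\tag{1}$$

Pushing each $\nu_j$ through $\ell_j$ gives a Gaussian mixture within $W_2$ distance $B(Q)$ of the law of $f(X)$. Moment matching adds to each image an independent Gaussian with the covariance of $f-\ell_j$, so its error is at most $\sqrt2B(Q)$.

The quantity $B$ is a version, for arbitrary mixtures, of the bound in Proposition 3.3 of Monchot et al. (2023). We use least squares in place of a Taylor expansion. We also average under the square root, since it is $W_2^2$ that is jointly convex.

### 3.2. Classical splitting trees

A *library* is a univariate mixture $\sum_i\tilde w_i\mathcal N(\beta_i,\sigma_i^2)$. Its standard error $\epsilon_{0,1}$ is its $W_2$ distance from $\gamma_1$. Let $v=\Sigma^{1/2}u$, where $u$ is a unit vector in the range of $\Sigma$. Splitting $\mathcal N(m,\Sigma)$ along $v$ replaces it by
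$$\sum_i\tilde w_i\,\mathcal N\big(m+\beta_iv,\ \Sigma-(1-\sigma_i^2)vv^T\big),$$
at *cost* $\epsilon_{0,1}|v|$.

A *splitting tree of depth $s$* starts from $P_X$ and makes at most $s$ splits along each branch. The direction, the library and the decision to stop may all depend on the node. Let $Q$ be the mixture at its leaves, and let $\eta$ be the sum over levels of the largest cost at that level. The bound of the tree is
$$B_s=\eta+R(Q).$$
For the largest-variance rule, $\eta$ is the term $\epsilon_{0,1}\sum_k(\lambda_\infty^{[k]})^{1/2}$ of Monchot et al. (2023).

### 3.3. The gradient covariance as a splitting direction

#### 3.3.1. The greedy rule

For a Lipschitz map $g$ on $\mathbb R^q$ and $Z\sim\gamma_q$, set
$$\Gamma(g)=\mathbb E\big[(\nabla g(Z)-\mathbb E\nabla g(Z))^T(\nabla g(Z)-\mathbb E\nabla g(Z))\big].$$

We work in whitened coordinates, with the 1-regular map $F(z)=f(\Sigma_X^{1/2}z)$. Every component has the form $\mathcal N(a,\Pi)$, where $\Pi$ is an orthogonal projector. Its splitting direction $u(a,\Pi)$ is a unit top eigenvector of
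$$\Gamma\big(z\mapsto F(a+\Pi z)\big)\tag{2}$$
in the range of $\Pi$, with ties broken measurably. The library is a stratified sample of $\gamma_1$.

> **Algorithm 1** (greedy splitting)
>
> **Input:** depth $D$, library size $n$.
>
> 1. Start from the single component $\mathcal N(0,I)$.
> 2. Draw $U$ uniformly in $(0,1)$ and set $\beta_i=\Phi^{-1}((i-U)/n)$ for $i=1,\dots,n$, where $\Phi$ is the normal distribution function.
> 3. Replace each component $\mathcal N(a,\Pi)$ by the $n$ equally weighted components $\mathcal N(a+\beta_iu,\ \Pi-uu^T)$, where $u=u(a,\Pi)$.
> 4. Repeat steps 2–3 until $\min(D,d)$ levels have been built.
>
> **Output:** the image $Q_{D,n}$ of the mixture under $\Sigma_X^{1/2}$.

The output has at most $n^D$ components. Expectations below refer to the draws of $U$.

#### 3.3.2. Theoretical guarantees

The main result compares Algorithm 1 with all Gaussian mixtures.

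**Proposition 3.1.** *There is a universal constant $C$ with the following property. Let $0<\varepsilon\le1/2$, and suppose that some mixture $Q$ of $M$ Gaussians satisfies $B(Q)\le\varepsilon$. If*
$$D\ge\varepsilon^{-4}(1+\ln M)^2\qquad\text{and}\qquad n\ge D/\varepsilon^2,$$
*then*
$$\mathbb E\,B(Q_{D,n})\le C\varepsilon\ln(1/\varepsilon).$$

The proof is in Appendix A.4. With the smallest admissible $D$ and $n$, the number of components is at most
$$\exp\Big(O\Big(\varepsilon^{-4}(1+\ln M)^2\,\ln\frac{1+\ln M}{\varepsilon}\Big)\Big).$$
Neither the input dimension nor the architecture appears. The competitor $Q$ may be obtained by merging, by global optimization or by any other means.

The idea is to regard each component of $Q$ as an affine map applied to a standard Gaussian vector. Outside a small subspace, two independently chosen maps almost commute. If the gradient covariance is small, the network barely depends on that subspace. The affine approximations attached to the two components must then agree, so the network was nearly affine before splitting. Finally, the greedy rule cannot keep encountering large gradient covariances.

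Against splitting trees, the depth is linear and no factor is lost in the bound.

**Proposition 3.2.** *For every splitting tree of depth $s$ with bound $B_s$, and all $D,n\ge1$,*
$$\mathbb E\,B(Q_{D,n})\le\Big(B_s^2+4\sqrt{s/D}\Big)^{1/2}+\sqrt{10D/n}.$$
*In particular, $\mathbb E\,B(Q_{D,n})\le B_s+\delta$ when $D\ge256s/\delta^4$ and $n\ge40D/\delta^2$.*

The proof is in Appendix A.3.

### 3.4. Practical implementation

The matrix (2) need not be computed exactly. Write $g$ for the map in (2), and estimate $\Gamma(g)$ by averaging
$$\tfrac12(\nabla g(Z)-\nabla g(Z'))^T(\nabla g(Z)-\nabla g(Z'))$$
over $16D^2$ independent pairs of standard normal vectors, drawn afresh at each level. This number does not depend on $d$. Proposition 3.1 remains true, and Proposition 3.2 holds with $s$ replaced by $2s$. The proof is in Appendix A.5.

## 4. Examples

### 4.1. An address network

Under the largest-variance rule, all components at a given depth share one covariance (Monchot et al., 2023, footnote 3). The covariances of the leaves are therefore totally ordered as positive semidefinite matrices, even with adaptive stopping. This property alone can force an exponential size.

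Let $d=k+2^k$ and $P_X=\gamma_d$. Write the input as $(x,y)$, with $x\in\mathbb R^k$ and $y$ indexed by $\sigma\in\{\pm1\}^k$. Consider the following continuous form of the Boolean address function:
$$f(x,y)=\max_{\sigma}\min(\sigma_1x_1,\dots,\sigma_kx_k,|y_\sigma|).$$
It is 1-Lipschitz and is computed by a ReLU network with $O(k2^k)$ neurons.

**Proposition 4.1.** *There are universal constants $c,c'>0$ such that the following hold for this network and every $k\ge2$.*

*(i) Algorithm 1 achieves $\mathbb E\,B(Q_{D,n})\le ck^{-3/2}$ with $\exp(O(k^7\ln k))$ components.*

*(ii) Every mixture with totally ordered covariances and $B(Q)\le ck^{-3/2}$ has at least $e^{c'd}$ components.*

### 4.2. An additive map

The linear dependence on $s$ in Proposition 3.2 cannot be improved for this rule, and a power of $1/\delta$ is necessary.

**Proposition 4.2.** *For $1\le s\le D$ and $\delta>0$, there is a 1-Lipschitz map with input $\gamma_{D+s}$ for which some tree of depth $s$ has $B_s\le\delta$, whereas $B(Q_{D,n})^2\ge s/(12D)$ for every $n$.*

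Both propositions are proved in Appendix A.6.

## 5. Limitations

The results concern the bound $B$. The true output error can be smaller, since a strongly non-linear map may have a nearly Gaussian output. We do not know whether the square of $\ln M$ or the factor $\ln(1/\varepsilon)$ in Proposition 3.1 is necessary. In Proposition 3.2, the best power of $1/\delta$ for this rule is only shown to lie between 2 and 4. The worst-case sizes are far too large to serve as tuning advice, and we report no numerical experiments.

## 6. Conclusion

Building a mixture by recursive one-directional splits costs at most a quasi-polynomial in size and a logarithm in accuracy, and one greedy rule achieves this for all Lipschitz networks. The same rule matches any other splitting tree, up to a prescribed additive error, at proportional depth. No rule whose components have totally ordered covariances has either property.

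## A. Mathematical proofs

### A.1. Notations and standard facts

Throughout, $Z$ is standard normal, $\|\cdot\|_2$ is the $L^2$ norm, and $C$ is a universal constant that may change from line to line. We write $e(g)$ for the $L^2(\gamma_q)$ distance from $g$ to the affine maps.

If $g$ is $L$-regular, mollification shows that $z\mapsto g(a+Sz)$ is $L\|S\|$-regular. By Gaussian integration by parts on the support of $\nu_j$, the slope of $\ell_j$ in (1) is an average of Jacobians along that support. We therefore take this slope to have Frobenius norm at most 1.

We use four facts. For the first two, see Bogachev (1998).

**(F1) Poincaré inequality and concentration.** If $\psi$ is $r$-regular and $\mathbb E\psi(Z)=0$, then
$$\mathbb E|\psi(Z)|^2\le\mathbb E\|\nabla\psi(Z)\|_F^2\le r^2,\qquad \mathbb P\big(|\psi(Z)|>r(1+b)\big)\le e^{-b^2/2}\quad(b\ge0).$$

**(F2) Hermite expansion.** Let $g=\sum_kg_k$ be the expansion by Hermite degree, and let $G_k$ be the constant symmetric tensor $\nabla^kg_k$. Then $\|g_k\|_2^2=|G_k|^2/k!$ and $e(g)^2=\sum_{k\ge2}\|g_k\|_2^2$. Moreover $\Gamma(g)=\sum_{k\ge2}\Gamma(g_k)$, and
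$$\operatorname{tr}(A\,\Gamma(g_k))=\frac{\langle G_k,(A\otimes I\otimes\cdots\otimes I)G_k\rangle}{(k-1)!}\qquad(k\ge2).$$
In particular, $\operatorname{tr}\Gamma(g_k)=k\|g_k\|_2^2$. If $Z,Z'$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then $\mathbb E\langle g_k(Z),g_l(Z')\rangle=\mathbf 1_{k=l}\,\rho^k\|g_k\|_2^2$.

**(F3) Change of measure.** If $D_{KL}(\mu\|\nu)\le\kappa$ and $0\le\psi\le1$, then
$$\mathbb E_\mu\psi\le2\mathbb E_\nu\psi+2\kappa,\qquad \mathbb E_\nu\psi\le2\mathbb E_\mu\psi+2\kappa.$$
Indeed, $\big(\sqrt{\mathbb E_\mu\psi}-\sqrt{\mathbb E_\nu\psi}\big)^2\le\int(\sqrt{d\mu}-\sqrt{d\nu})^2\le\kappa$.

**(F4) Entropy bound.** Let $Q=\sum_{j\le M}w_j\nu_j$, where $\nu_j=\mathcal N(m_j,S_j^2)$ and $S_j$ is symmetric positive definite. Then
$$\sum_jw_j\big(|m_j|^2+\|S_j-I\|_F^2\big)\le2\sum_jw_jD_{KL}(\nu_j\|\gamma_q)\le2\ln M+2D_{KL}(Q\|\gamma_q).$$
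The first inequality follows from $(\sigma-1)^2\le\sigma^2-1-2\ln\sigma$. The second holds because the mutual information between a sample and its label is at most $\ln M$.

### A.2. The greedy tree

If $D\ge d$, all output components are points and $R(Q_{D,n})=0$. Only the Wasserstein estimate below is then needed, so we assume $D\le d$.

For $z\in\mathbb R^d$, set $a_0=0$ and $\Pi_0=I$, and define
$$u_t=u(a_t,\Pi_t),\qquad \xi_t=u_t^Tz,\qquad a_{t+1}=a_t+\xi_tu_t,\qquad \Pi_{t+1}=\Pi_t-u_tu_t^T.$$
Write $T_t(z)=(\xi_0,\dots,\xi_{t-1})$. Let $F_t$ be the map $z'\mapsto F(a_t+z')$ on the range of $\Pi_t$, and let $\Gamma_t=\Gamma(F_t)$. Both are determined by $T_t$.

For $z=Z$, the $\xi_t$ are independent standard normal variables, and $Z$ given $T_t$ has law $\mathcal N(a_t,\Pi_t)$. Put $R_t^2=\mathbb E\,e(F_t)^2$.

**Lemma A.1.** *The sequence $R_t$ is non-increasing, and*
$$\sum_{t<D}\mathbb E\|\Gamma_t\|\le1,\qquad \mathbb E\,B(Q_{D,n})\le R_D+\sqrt{10D/n}.$$

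*Proof.* The number $R_t$ is the $L^2$ distance from $F(Z)$ to the affine functions of $Z$ with $T_t$-measurable coefficients. These spaces increase with $t$.

The map $F$ is almost surely differentiable at $Z$, and conditional expectation minimizes squared error. Hence
$$\mathbb E\operatorname{tr}\Gamma_{t+1}\le\mathbb E\big\|\big(\nabla F(Z)-\mathbb E[\nabla F(Z)\mid T_t]\big)\Pi_{t+1}\big\|_F^2=\mathbb E\big[\operatorname{tr}\Gamma_t-u_t^T\Gamma_tu_t\big].\tag{3}$$
Since $u_t^T\Gamma_tu_t=\|\Gamma_t\|$ and $\operatorname{tr}\Gamma_0\le1$, summing gives the first inequality.

Along a uniformly chosen branch of Algorithm 1, the values $\beta_i$ are independent standard normal variables. Therefore $\mathbb E\,R(Q_{D,n})^2=R_D^2$.

For the input error, cut $\mathbb R$ into $n$ consecutive intervals of Gaussian mass $1/n$. Descend the tree by choosing child $i$ when $u^TZ$ lies in the $i$-th interval. If $\mathcal N(a,\Pi)$ is the leaf reached, then, given the libraries, $a+\Pi Z$ has the law of the whitened mixture. The directions along a branch are orthonormal, so
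$$\mathbb E\,W_2(P_X,Q_{D,n})^2\le D\,\mathbb E(\xi-\beta)^2.$$
Here $\xi,\beta$ are independent draws from $\gamma_1$ conditioned on one uniformly chosen interval.

A normal law conditioned on a half-line has variance at most 1, so each unbounded interval contributes at most $2/n$. By concavity, $\Phi'(\Phi^{-1}(p))\ge\sqrt{2/\pi}\min(p,1-p)$. For $1<i<n$, the $i$-th interval thus has length at most $\sqrt{\pi/2}/\min(i-1,n-i)$. It follows that $\mathbb E(\xi-\beta)^2\le(4+\pi^3/6)/n\le10/n$. □

From now on, $t<D$ is a level with
$$\mathbb E\|\Gamma_t\|\le1/D.\tag{4}$$
By Lemma A.1, it suffices to bound $R_t$.

### A.3. Comparison with splitting trees

**Lemma A.2.** *Let $g$ be 1-regular. Let $J$ be a random variable such that $Z$ given $J$ has law $\mathcal N(m_J,\Sigma_J)$ with $\Sigma_J\preceq I$. For any affine maps $\ell_J$,*
$$e(g)^2\le\mathbb E|g(Z)-\ell_J(Z)|^2+4\big(\|\Gamma(g)\|\;\mathbb E\operatorname{tr}(I-\Sigma_J)\big)^{1/2}.$$

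*Proof.* Let $\mathcal P$ be the orthogonal projection in $L^2$ onto affine functions of $Z$ with $J$-measurable coefficients. Put $h=\sum_{k\ge2}g_k$. Then
$$\mathbb E|g(Z)-\ell_J(Z)|^2\ge\|h-\mathcal Ph\|_2^2=e(g)^2-\|\mathcal Ph\|_2^2.$$

Fix $k\ge2$. The polynomial $z\mapsto g_k(m_J+\Sigma_J^{1/2}z)$ has $k$-th derivative $(\Sigma_J^{1/2})^{\otimes k}G_k$. Its Hermite part of degree $k$ is orthogonal to affine maps, so (F2) gives
$$\|g_k-\mathcal Pg_k\|_2^2\ge\mathbb E\langle G_k,\Sigma_J^{\otimes k}G_k\rangle/k!.$$
Set $A=\mathbb E(I-\Sigma_J)$. Apply $1-\prod\lambda_i\le\sum(1-\lambda_i)$ to eigenvalues of $\Sigma_J$, and use the symmetry of $G_k$. This yields
$$\|\mathcal Pg_k\|_2^2\le\mathbb E\langle G_k,(I-\Sigma_J^{\otimes k})G_k\rangle/k!\le\operatorname{tr}(A\,\Gamma(g_k)).$$

Let $b=\operatorname{tr}(A\,\Gamma(g))$. Use Cauchy–Schwarz on degrees $2,\dots,K+1$, and use $\sum_{k\ge2}k\|g_k\|_2^2\le1$ on the remaining degrees. We obtain
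$$\|\mathcal Ph\|_2\le\sqrt{Kb}+(K+2)^{-1/2}.$$
Take $K=\lfloor b^{-1/2}\rfloor$, or let $K\to\infty$ if $b=0$. Then $\|\mathcal Ph\|_2^2\le4\sqrt b$, and $b\le\|\Gamma(g)\|\operatorname{tr}A$. □

*Proof of Proposition 3.2.* We first simulate the competing tree by linear observations of $Z$. Let $X=\Sigma_X^{1/2}Z$. We build histories $J_0,\dots,J_s$, each determining a node and a shift $c_k$, with two properties:

- Nodes are reached with their mixture weights, and given the node, $X+c_k$ has that node's Gaussian law.
- Given $J_k$, the law of $Z$ is $\gamma_d$ conditioned on at most $k$ linear equations.

Start at the root with $c_0=0$. At a leaf, change nothing. At a node $\mathcal N(m,\Sigma)$ split along $v=\Sigma^{1/2}u$, observe
$$\xi=u^T(\Sigma^{1/2})^+(X+c_k-m),$$
where $+$ denotes the pseudo-inverse. Given the node, $\xi$ is standard normal and independent of $X+c_k-\xi v\sim\mathcal N(m,\Sigma-vv^T)$.

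Using only the node, $\xi$ and fresh randomness, draw a sample $\xi'$ from the library, optimally coupled with $\xi$, together with its label $i$. Append $(\xi,\xi',i)$ to the history, move to child $i$, and set $c_{k+1}=c_k+(\xi'-\xi)v$. The first property is preserved by the independence just noted. The second is preserved because, given $J_k$, the variable $\xi$ is affine in $Z$.

Let $J=J_s$, and let $\ell_J(z)$ be the least-squares map of the leaf evaluated at $\Sigma_X^{1/2}z+c_s$. Minkowski's inequality gives $\|c_s\|_2\le\eta$. Hence $\|F(Z)-\ell_J(Z)\|_2\le\eta+R(Q)=B_s$.

Conditioning further on $T_t$ imposes $t$ successive linear equations. So $Z$ given $(J,T_t)$ is Gaussian, and its covariance is a projector below $\Pi_t$ of rank at least $d-t-s$. Apply Lemma A.2 to $F_t$, conditionally on $T_t$, and average. By (4),
$$R_t^2\le B_s^2+4\,\mathbb E\sqrt{s\|\Gamma_t\|}\le B_s^2+4\sqrt{s/D}.$$
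Lemma A.1 completes the proof. □

### A.4. Comparison with arbitrary mixtures

Lemma A.2 requires the components to sum exactly to the Gaussian law. The next lemma tolerates an error.

**Lemma A.3.** *Let $g$ be 1-regular on $\mathbb R^q$. Let $Y$ be drawn, with label $J$, from a mixture of at most $M$ non-degenerate Gaussians. Let $\ell_j$ be affine maps whose slopes have Frobenius norm at most 2. For $x>0$, put*
$$\alpha=\mathbb P\big(|g(Y)-\ell_J(Y)|>x\big)+D_{KL}(P_Y\|\gamma_q)+\frac{(1+\ln M)\,\|\Gamma(g)\|^{1/2}}{x^2}.$$
*Then there is a single affine map $\ell$ with $\mathbb P(|g(Z)-\ell(Z)|>Cx)\le C\alpha$.*

*Proof.* Put $H=1+\ln M$ and $\theta=\|\Gamma(g)\|^{1/2}$. We may assume $\alpha\le1$. We may also assume $\theta>0$, since otherwise $g$ is affine.

Subtract the linear map with slope $\mathbb E\nabla g(Z)$ from $g$ and from every $\ell_j$. Now $g$ is 2-Lipschitz, $\mathbb E[\nabla g(Z)^T\nabla g(Z)]\preceq\theta^2I$, and the slopes $A_j$ of the $\ell_j$ satisfy $\|A_j\|_F\le3$.

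For random vectors, write $U\approx U'$ if $\mathbb P(|U-U'|>Cx)\le C\alpha$. We chain this relation a fixed number of times. By Chebyshev's inequality, it holds whenever $\mathbb E|U-U'|^2\le CH\theta$.

*Step 1: remove the directions shared by many components.* Write $Y=m_J+S_JZ$, with $S_j$ symmetric positive definite and $J$ independent of $Z$. Let $K=\mathbb E(Y-Z)(Y-Z)^T$. By (F4),
$$\operatorname{tr}K=\mathbb E\big(|m_J|^2+\|S_J-I\|_F^2\big)\le2H.\tag{5}$$
Let $V$ be spanned by the eigenvectors of $K$ with eigenvalue above $\theta$, and let $P$ be the projector onto $V^\perp$. Then $\dim V\le2H/\theta$ and $PKP\preceq\theta I$.

Decompose $Z=\zeta+Z_V$, with $\zeta=PZ$. On $V^\perp$, define the 2-Lipschitz map $\bar g(z)=\mathbb E\,g(z+Z_V)$. The Poincaré inequality on $V$ gives
$$\mathbb E|g(Z)-\bar g(PZ)|^2\le\theta^2\dim V\le2H\theta.$$
Thus $g(Z)\approx\bar g(PZ)$, and (F3) gives $g(Y)\approx\bar g(PY)$.

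Let $\omega=(J,Z_V)$, which is independent of $\zeta$. Define affine maps on $V^\perp$ by
$$\tau_\omega(z)=P\big(m_J+S_J(z+Z_V)\big),\qquad \ell_\omega(z)=\ell_J\big(m_J+S_J(z+Z_V)\big).$$
Since $\tau_\omega(\zeta)=PY$ and $\ell_\omega(\zeta)=\ell_J(Y)\approx g(Y)$, we have
$$\bar g(\tau_\omega\zeta)\approx\ell_\omega(\zeta).\tag{6}$$

*Step 2: two independent components almost commute.* Let $\omega'$ be a copy of $\omega$, independent of $(\omega,\zeta)$. Set $\delta=\tau_\omega\zeta-\zeta$ and $\delta'=\tau_{\omega'}\zeta-\zeta$. The vector $\delta'$ is independent of $\omega$, and its second moment matrix is $PKP$. For any matrix $A$ determined by $\omega$, it follows that
$$\mathbb E|A\delta'|^2\le\theta\,\mathbb E\|A\|_F^2.\tag{7}$$
Direct expansion gives
$$\tau_\omega\tau_{\omega'}\zeta=\zeta+\delta+\delta'+P(S_J-I)\delta',\qquad \ell_\omega(\tau_{\omega'}\zeta)=\ell_\omega(\zeta)+A_JS_J\delta'.$$
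We have $\|A_JS_J\|_F\le3+3\|S_J-I\|_F$. By (5) and (7), the last term in each identity has second moment at most $CH\theta$. The same holds with $\omega$ and $\omega'$ exchanged. Hence
$$\bar g(\tau_\omega\tau_{\omega'}\zeta)\approx\bar g(\tau_{\omega'}\tau_\omega\zeta),\qquad \ell_\omega(\tau_{\omega'}\zeta)\approx\ell_\omega(\zeta),\qquad \ell_{\omega'}(\tau_\omega\zeta)\approx\ell_{\omega'}(\zeta).\tag{8}$$

*Step 3: their affine approximations agree.* The vector $\tau_{\omega'}\zeta$ is independent of $\omega$ and has the law of $PY$. Its divergence from the law of $\zeta$ is at most $\alpha$. Apply (F3) to
$$\psi(z)=\mathbb P\big(|\bar g(\tau_\omega z)-\ell_\omega(z)|>Cx\big),$$
with the constant of (6). This shows that (6) remains true with $\tau_{\omega'}\zeta$ in place of $\zeta$. By (8) and symmetry,
$$\ell_\omega(\zeta)\approx\ell_\omega(\tau_{\omega'}\zeta)\approx\bar g(\tau_\omega\tau_{\omega'}\zeta)\approx\bar g(\tau_{\omega'}\tau_\omega\zeta)\approx\ell_{\omega'}(\tau_\omega\zeta).$$
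The first term is $\ell_J(Y)\approx g(Y)$, and the last is $\ell_{\omega'}(PY)$. Since $\omega'$ is independent of $Y$, some fixed value of $\omega'$ satisfies $g(Y)\approx\ell_{\omega'}(PY)$. A final use of (F3) replaces $Y$ by $Z$. □

The map $\ell$ in Lemma A.3 depends on $x$. To combine different values of $x$, we use a linearity test in the spirit of Blum et al. (1993). Let $Z_1,Z_2,Z_3$ be independent standard normal vectors, let $(c_1,c_2,c_3)=(\frac23,\frac23,-\frac13)$, and define
$$\Delta(g)=g\Big(\sum_ic_iZ_i\Big)-\sum_ic_i\,g(Z_i).$$

**Lemma A.4.** *Let $g$ be 1-regular and $\ell$ affine. For all $x,b\ge0$,*
$$e(g)^2\le\tfrac98\,\mathbb E|\Delta(g)|^2,$$
$$\mathbb P(|\Delta(g)|>3x)\le4\,\mathbb P(|g(Z)-\ell(Z)|>x),\qquad \mathbb P(|\Delta(g)|>2+2b)\le e^{-b^2/2}.$$

*Proof.* We have $\sum c_i=\sum c_i^2=1$. So $\sum c_iZ_i$ is standard normal and $\Delta(g)=\Delta(g-\ell)$. A union bound gives the second claim. By (F2),
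$$\mathbb E|\Delta(g)|^2=2\sum_{k\ge2}\Big(1-\sum_ic_i^{k+1}\Big)\|g_k\|_2^2,$$
and $\sum_ic_i^{k+1}\le5/9$ for $k\ge2$. This gives the first claim. Finally, $\Delta(g)$ is a centered 2-regular function of $(Z_1,Z_2,Z_3)$, so (F1) gives the third. □

Closeness in $W_2$ need not survive conditioning on $T_t$. We therefore convert it, at each scale $x$, into closeness in divergence. Write $\Lambda=\ln(1/\varepsilon)$ and $b=2\sqrt\Lambda$, so that $b\ge1$ and $e^{-b^2/2}=\varepsilon^2$.

**Lemma A.5.** *Let $Q$ be as in Proposition 3.1, and let $0<x\le1$. There exist a vector $Y$, drawn with label $J$ from a mixture of $M$ non-degenerate Gaussians, and affine maps $\tilde\ell_j$ with slopes of Frobenius norm at most 2, such that*
$$D_{KL}(P_Y\|\gamma_d)+\mathbb P\big(|F(Y)-\tilde\ell_J(Y)|>x\big)\le C\varepsilon^2\Lambda/x^2.$$

*Proof.* Couple $X\sim P_X$ optimally with $X'\sim Q$, and let $J$ be the label of $X'$. Let $G\sim\gamma_d$ be independent of these variables. Set
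$$r=\frac{x}{4(1+b)},\qquad A=(\Sigma_X+r^2I)^{1/2},$$
$$Y=A^{-1}(X'+rG),\qquad Y_0=A^{-1}(X+rG),\qquad \tilde\ell_j(y)=\ell_j(Ay).$$
Then $Y_0\sim\gamma_d$ and $\|A\|\le2$. Joint convexity of the divergence gives
$$D_{KL}(P_Y\|\gamma_d)\le\frac{\mathbb E|X-X'|^2}{2r^2}\le C\varepsilon^2\Lambda/x^2.$$

Put $\tilde X=\Sigma_X^{1/2}Y_0$. Since $\|\Sigma_X^{1/2}A^{-1}\|\le1$,
$$|F(Y)-\tilde\ell_J(Y)|\le\Big[2|X-X'|+|f(X')-\ell_J(X')|\Big]+|\ell_J(X'+rG)-\ell_J(X')|+|f(\tilde X)-f(X)|.$$
The bracket has $L^2$ norm at most $2\varepsilon$, so it exceeds $x/2$ with probability at most $16\varepsilon^2/x^2$. By (F1), the next term exceeds $x/4$ with probability at most $\varepsilon^2$.

For the last term, $X$ and $\tilde X$ are jointly Gaussian, with equal covariances and symmetric cross-covariance $\Sigma_X^{3/2}A^{-1}$. Their sum and difference are therefore independent. Each positive eigenvalue $\lambda$ of $\Sigma_X$ gives the eigenvalue
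$$2\lambda\big(1-(1+r^2/\lambda)^{-1/2}\big)\le r^2$$
of the covariance of $\tilde X-X$, and the other eigenvalues vanish. Given $X+\tilde X$, the difference $f(\tilde X)-f(X)$ is thus an odd $r$-regular function of a standard normal vector. By (F1), its norm exceeds $x/4$ with probability at most $\varepsilon^2$. □

*Proof of Proposition 3.1.* Let $\Delta=\Delta(F_t)$, where $F_t$ is determined by $T_t(Z)$ and the test uses fresh standard normal vectors on the range of $\Pi_t$. Fix $x\in(0,1]$ and take $(J,Y)$ from Lemma A.5.

Fix $\xi\in\mathbb R^t$. Conditioning on $T_t(Y)=\xi$ imposes $t$ successive linear equations with orthonormal normals. Given this and $J$, the vector $Y-a_t$ is a non-degenerate Gaussian on the range of $\Pi_t$. Given only $T_t(Y)=\xi$, it is therefore a mixture of at most $M$ such Gaussians.

Let $\kappa(\xi)$ be the divergence of this mixture from the standard normal law on that range. Let $p(\xi)$ be the conditional probability that $|F(Y)-\tilde\ell_J(Y)|>x$. The chain rule and Lemma A.5 give
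$$D_{KL}\big(P_{T_t(Y)}\,\|\,P_{T_t(Z)}\big)+\mathbb E\big[(\kappa+p)(T_t(Y))\big]\le C\varepsilon^2\Lambda/x^2.\tag{9}$$

Apply Lemmas A.3 and A.4 to $F_t$ and this conditional mixture. For a universal $C_1\ge2$, we obtain
$$\mathbb P\big(|\Delta|>C_1x\mid T_t(Z)=\xi\big)\le C\min\big(1,\kappa(\xi)+p(\xi)\big)+C(1+\ln M)\|\Gamma_t\|^{1/2}/x^2.$$
Now average over $\xi=T_t(Z)$. The first term is controlled by (F3) and (9). For the second, (4) gives
$$(1+\ln M)\,\mathbb E\|\Gamma_t\|^{1/2}\le(1+\ln M)/\sqrt D\le\varepsilon^2.$$
Hence
$$\mathbb P(|\Delta|>C_1x)\le C\varepsilon^2\Lambda/x^2\qquad(0<x\le1).\tag{10}$$

The law of $\Delta$ does not depend on $x$, so we may integrate $2x\,\mathbb P(|\Delta|>C_1x)$ over $x>0$. Use the trivial bound on $[0,\varepsilon]$ and (10) on $[\varepsilon,1]$. On $[1,1+b]$, use (10) at $x=1$. Beyond $1+b$, use the Gaussian tail of Lemma A.4. This gives
$$\frac{\mathbb E|\Delta|^2}{C_1^2}\le\varepsilon^2+C\varepsilon^2\Lambda^2+C\varepsilon^2\Lambda(1+b)^2+\int_b^\infty2(1+y)e^{-y^2/2}\,dy\le C\varepsilon^2\Lambda^2.$$
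By Lemma A.4, $R_t\le C\varepsilon\Lambda$. Since $10D/n\le10\varepsilon^2$, Lemma A.1 completes the proof. □

### A.5. Sampled directions

Each matrix averaged in Section 3.4 has mean $\Gamma$ and Frobenius norm at most 2. The average $\hat\Gamma$ of $16D^2$ independent copies therefore satisfies $\mathbb E\|\hat\Gamma-\Gamma\|\le1/(2D)$. Its top eigenvector $u$ satisfies
$$u^T\Gamma u\ge\|\Gamma\|-2\|\hat\Gamma-\Gamma\|.$$
Summing (3) now gives $\sum_{t<D}\mathbb E\|\Gamma_t\|\le2$, where the expectation includes the samples. So (4) holds with $2/D$.

The choice of directions enters the proofs only through (4). Every other step holds conditionally on the samples, and averaging gives the claims of Section 3.4. □

### A.6. The examples

*Proof of Proposition 4.1.* Let $\sigma(x)$ be the sign vector of $x$, with $\operatorname{sign}0=1$, and let $a(x)=\min_i|x_i|$. Then
$$f(x,y)=\min\big(a(x),|y_{\sigma(x)}|\big).$$

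(i) Split along $x_1,\dots,x_k$ and then along $y_{\sigma(x)}$, using libraries of point masses. The map $f$ is constant on every leaf. Fine enough libraries therefore make $B_{k+1}$ arbitrarily small. Apply Proposition 3.2 with $\delta=ck^{-3/2}$, which gives $D=O(k^7)$ and $n=O(k^{10})$.

(ii) Suppose $B(Q)\le ck^{-3/2}$ with $c\le1/64$. Couple $X=(x,y)\sim\gamma_d$ optimally with $X'=(x',y')\sim Q$. Let $J$ be the label of $X'$, and let $\Sigma_j$ be the covariances. Set $h=W_2(\gamma_d,Q)+\sqrt{2\ln M}$.

Talagrand's (1996) inequality states that $W_2(\mu,\gamma_d)^2\le2D_{KL}(\mu\|\gamma_d)$. Apply it to the law of $X$ given $J$, whose average divergence is at most $\ln M$. The triangle inequality then gives
$$\mathbb E\|\Sigma_J^{1/2}-I\|_F^2\le\mathbb E\,W_2(\nu_J,\gamma_d)^2\le h^2.$$
Assume for contradiction that $h^2\le2^k/540$.

Call $j$ *good* if $\Sigma_j$ has at most $40h^2$ eigenvalues below $1/4$. By Markov's inequality, $J$ is good with probability at least $0.9$. Since the covariances are totally ordered, there is a smallest good covariance $\Sigma_*$.

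Let $\Pi$ project onto the vectors that have zero $x$-part and are orthogonal to all eigenvectors of $\Sigma_*$ with eigenvalue below $1/4$. Then $\Sigma_j\succeq\Pi/4$ for every good $j$. Writing $e_\sigma$ for the basis vector of $y_\sigma$, we also have
$$\sum_\sigma\big(1-|\Pi e_\sigma|^2\big)\le40h^2.$$
Call $\sigma$ *good* if $|\Pi e_\sigma|\ge1/2$. At most $54h^2\le2^k/10$ addresses are not good.

Put $a_0=1/(20k)$. The following events fail with the indicated probabilities:

| Event | Failure probability at most |
|---|---|
| $J$ is good | 0.10 |
| $\sigma(x)$ is good | 0.10 |
| $a(x)\ge2a_0$ | 0.08 |
| $\lvert y_{\sigma(x)}\rvert\le2$ | 0.05 |
| $\lvert X-X'\rvert<a_0$ | 0.10 |

Thus, with probability at least $0.57$, both $J$ and $\sigma=\sigma(x')$ are good, $a(x')\ge a_0$, and $|y'_\sigma|\le3$. This statement concerns only the law of $(J,X')$.

For good $J$, we may represent $X'=X''+\frac12\Pi G$, with $G\sim\gamma_d$ independent of $(J,X'')$. Given $(J,X'')$, the vector $x'$ is fixed and $y'_\sigma=m+\rho\xi$, where $\xi$ is standard normal and $\rho=|\Pi e_\sigma|/2$. Since $\mathbb P(|\xi|>2)\le0.05$, the event
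$$J\text{ is good},\qquad \rho\in[\tfrac14,\tfrac12],\qquad a(x')\ge a_0,\qquad |m|\le4$$
has probability at least $1/2$. It is determined by $(J,X'')$.

Condition on a value of $(J,X'')$ in this event. On $[-a_0,a_0]$, the density of $y'_\sigma$ is at least a universal $c_0>0$, and $f(X')=|y'_\sigma|$ there. The conditional expectation of $\ell_J(X')$ given $y'_\sigma$ is affine in $y'_\sigma$. The squared $L^2([-a_0,a_0])$ distance from the absolute value to the affine functions is $a_0^3/6$. By Jensen's inequality,
$$R(Q)^2\ge c_0a_0^3/12.$$
For small enough $c$, this contradicts $B(Q)\le ck^{-3/2}$.

Hence $h^2>2^k/540$. Since $W_2(\gamma_d,Q)\le1/64$, we obtain $\sqrt{2\ln M}\ge\frac12(2^k/540)^{1/2}$. Therefore $\ln M\ge c'd$. □

*Proof of Proposition 4.2.* Choose $c_1>\dots>c_{D+s}$ in $[(4D)^{-1/2},(2D)^{-1/2}]$, and set
$$f(x)=\sum_{i\le D}c_i\operatorname{dist}(x_i,\delta\mathbb Z)+\sum_{i>D}c_i|x_i|.$$
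This map is 1-Lipschitz, since $\sum c_i^2\le1$. Each summand is even and has slopes $\pm c_i$. The matrix (2) is therefore diagonal, with entries $c_i^2$ on the coordinates not yet split. Algorithm 1 splits $x_1,\dots,x_D$ and leaves
$$R(Q_{D,n})^2=\Big(1-\frac2\pi\Big)\sum_{i>D}c_i^2\ge\frac{s}{12D}.$$

On the other hand, the first sum in $f$ has standard deviation at most $\delta/2$. Splitting the last $s$ coordinates with fine enough libraries of point masses therefore gives $B_s\le\delta$. □
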